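\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Nearly saturated optimal two-level choice designs\\ for sparse specified interaction effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-level choice designs for the main effects and an arbitrary sparse set of specified interactions, under the multinomial logit model with equally attractive options and all other interactions zero. A model with $Q$ effects, maximum degree $\Delta$ and degeneracy $D$ is sparse if $D=o(\log(Q/\Delta))$. For such models, every fixed choice set size $m$ and every $N\ge Q$, there is a design with $N$ choice sets and $D$-efficiency $1-o(1)$. In particular, saturated paired designs can be asymptotically $D$-optimal. If some universally optimal design attains the usual trace bound, then one does so with at most $(1+o(1))Q$ choice sets, and for $m=4$ we determine the least number asymptotically. If each factor lies in at most $a$ interactions, all of order at most $t$, and $m>at+1$, the least number is $(1+o(1))Q/(m-1)$, provided that $m$ is a power of two, or that $t=2$ and $m$ is a Hadamard order.
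\end{abstract}

\begin{keyword}
Optimal choice designs \sep Specified interactions \sep Saturated designs \sep Hadamard matrix \sep Semi-random method.
\end{keyword}
\end{frontmatter}

\section{Introduction}
In a discrete choice experiment a respondent sees $N$ choice sets, each made of $m$ options described by $n$ factors, and picks one option from each set. A choice set carries at most $m-1$ degrees of freedom. A model with $Q$ factorial effects therefore needs $N\ge Q/(m-1)$, and a design with equality is called saturated. The practical question is how far above this bound one must go in order to estimate the effects optimally.

The standard theory is described by \cite{SB07}. For models with interactions its optimal designs are large, which has led to smaller near-optimal ones \citep{SB04}. \cite{Manna} proposed keeping only some specified interactions. When one factor interacts with each of the others, he obtained universally optimal designs with $\nu$ choice sets of size four or $2\nu$ of size three, where $\nu\ge n$ is a Hadamard order. \cite{CDS} treat one or two such factors. \cite{God} uses graph colourings to arrange regular fractions in blocks for a given set of two-factor interactions. For the unblocked problem see \cite{WC} and \cite{TZ}.

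For an arbitrary pattern of interactions, the guarantees known to us lose a constant factor, either in size or in efficiency. Greedy assignment of factors to the columns of a regular fraction uses of the order of $DQ$ runs, where $D$ is the degeneracy defined in Section 2. General rounding of an approximate design guarantees $D$-efficiency $1/\mathrm{e}$ with $Q$ pairs \citep{SX}, and $1-\varepsilon$ with about $Q/\varepsilon$ pairs \citep{MSTX}.

In this paper we show that for sparse models neither loss is necessary. Sparse models include all forests and planar graphs of two-factor interactions with maximum degree $o(n)$. They also include all models, with interactions of any order, in which each factor occurs in $o(\log n)$ effects. For every sparse model, exactly $Q$ pairs suffice for $D$-efficiency $1-o(1)$, although $Q-1$ pairs do not even give estimability. The same efficiency is reached for every fixed $m$ and every $N\ge Q$ (Theorem \ref{th-eff}). For designs that attain the trace bound of \cite{Manna} exactly, $(1+o(1))Q$ choice sets suffice whenever such a design exists (Theorem \ref{th-all}). We find the least number asymptotically for $m=4$ (Theorem \ref{th-four}). It is $(1+o(1))Q/(m-1)$ when $m$ is large enough in terms of the degrees and orders of the interactions and is a power of two, or any Hadamard order in the case of two-factor interactions (Theorem \ref{th-sat}).

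The closest earlier results concern graph labellings. \citet[Theorem 2.7]{EGJ} label the vertices of a bounded-degree graph with at most $q$ vertices and $(1-\varepsilon)q$ edges by an abelian group of large order $q$, so that the edge sums are distinct. \cite{MPS} had done this for trees. In the group $\FF^k$ such labellings give regular fractions, whose size can be twice what is needed. Our labelling lemma allows interactions of any order and unbounded degrees. It also lets us prescribe a short sign vector for every effect, up to a random twist that cancels in the information matrix. We choose these sign vectors so that the number of choice sets needed is the quantity bounded by the equivalence theorem of \cite{KW}.

Section 2 gives the set up and Section 3 constructs the underlying arrays. Exactly optimal designs are obtained in Section 4, and efficient designs with any $N\ge Q$ in Section 5. Section 6 discusses the limits of the results.

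\section{Notation and information matrix}
An option is a vector $T\in\{\pm1\}^n$. An effect is a nonempty set $e\subseteq\{1,\dots,n\}$, with contrast $\chi_e(T)=\prod_{i\in e}T_i$. A \emph{model} is a set $F$ of $Q$ effects that contains all the main effects. Effects outside $F$ are zero.

The \emph{degree} $\Delta$ of $F$ is the largest number of effects containing one factor. We say that $e$ \emph{ends} at its largest factor. The \emph{degeneracy} $D$ is the least number such that, in some ordering of the factors, at most $D$ effects end at each factor. Thus $1\le D\le\Delta$. We call $F$ \emph{$K$-sparse} if
\[
Q\ge\Delta K^{D}.
\]
A sequence of models is eventually $K$-sparse for every $K$ exactly when $D=o(\log(Q/\Delta))$. Since $Q\le n\Delta$, a $K$-sparse model has $n\ge K$.

A choice set $S$ consists of $m\ge2$ distinct options. Its \emph{effective choice set} for $e$ is $S(e)=(\chi_e(T))_{T\in S}$. Let $M(S)$ be the $Q\times Q$ covariance matrix
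\[
M(S)_{ef}=\frac1m\ip{S(e)}{S(f)}-\frac1{m^2}\ip{S(e)}{\mathbf 1}\ip{S(f)}{\mathbf 1}.
\]
A design $d$ is a list of $N$ choice sets, with repetitions allowed. For equally attractive options its information matrix is $M(d)=N^{-1}\sum_{S\in d}M(S)$. The matrix $C$ of \cite{Manna} is $2^{-n}M(d)$.

As in the generator constructions of \cite{SB07}, we build designs from translates. For $x\in\{\pm1\}^n$, let $xS$ be obtained by multiplying each option of $S$ by $x$ coordinatewise. Then $M(xS)_{ef}=\chi_e(x)\chi_f(x)M(S)_{ef}$. An \emph{array} $X$ is a $\pm1$ matrix with $n$ columns, and $X(e)$ is the entrywise product of its columns in $e$. Let $X_1,\dots,X_J$ have $N/J$ rows each. The design $d$ formed by all $xS_j$, with $x$ a row of $X_j$, has
\begin{equation}\label{eq-trans}
M(d)_{ef}=\frac1N\sum_{j=1}^J M(S_j)_{ef}\,\ip{X_j(e)}{X_j(f)}.
\end{equation}
In particular, averaging over all $2^n$ translates replaces $M(S)$ by its diagonal.

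Put $v_m=1$ for even $m$ and $v_m=1-m^{-2}$ for odd $m$. Then $M(S)_{ee}\le v_m$, which gives the trace bound of \cite{Manna}. We call $S$ \emph{balanced} if $M(S)_{ee}=v_m$ for all $e\in F$. We call $d$ \emph{fully efficient} if $M(d)=v_mI$. Such a design is universally optimal \citep{Kiefer}. Let $N^*(F,m)$ be the least number of choice sets in a fully efficient design.

\begin{lemma}\label{lem-lower}
A fully efficient design exists if and only if a balanced choice set exists. Every choice set $S$ of such a design is balanced, and
\[
N\ge\lambda_{\max}(M(S))/v_m\ge Q/(m-1).
\]
\end{lemma}
\begin{proof}
The diagonal of $M(d)=v_mI$ forces every $S$ to be balanced. Conversely, the translates of a balanced set form a fully efficient design. The inequalities hold because $Nv_mI-M(S)$ is non-negative definite, and $M(S)$ has trace $Qv_m$ and rank at most $m-1$.
\end{proof}

Balanced sets need not exist. For example, no pair is balanced if $F$ contains a two-factor interaction. In general the benchmark is a matrix $M^*$ of largest determinant in the convex hull of all $M(S)$, that is, a $D$-optimal approximate design. The \emph{$D$-efficiency} of $d$ is $(\det M(d)/\det M^*)^{1/Q}$. We need the following form of the equivalence theorem.

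\begin{lemma}\label{lem-KW}
Let $2^n\ge m$. We may take $M^*=\mathrm{diag}(c^*_e)$ with all $c^*_e>0$. Moreover,
\[
\sum_{e\in F}\frac{M(S)_{ee}}{c_e^*}\le Q\quad\text{for every }S,\qquad\text{and}\qquad\sum_{e\in F}\frac1{c^*_e}\le2Q.
\]
\end{lemma}
\begin{proof}
For a uniformly random $S$, the mean of $M(S)$ is diagonal with entries at least $(m-1)/m\ge1/2$. Hence $\det M^*>0$. The diagonal part of $M^*$ lies in the convex hull, and by Hadamard's inequality its determinant is no smaller. The derivative of $\log\det$ at $M^*$ in the direction $M(S)-M^*$ is at most zero, which is the first inequality. Averaging it over $S$ gives the second.
\end{proof}

\section{Nearly saturated arrays for sparse models}
We begin with the labelling lemma. Its proof uses the semi-random method of \cite{Rodl}, with the familiar devices of a random reserve and equalizing coin flips \citep[see][]{MR}.

\begin{lemma}\label{lem-label}
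Given positive integers $h,r$ and $0<\delta<1$, there is a $K$ with the following property. Let $\Delta,D\ge1$, let $q=2^k\ge\Delta K^D$ and let $n\le rq$. Let $E$ be a set of effects such that each factor lies in at most $\Delta$ of them, and at most $D$ end at each factor. Let $E$ be partitioned into classes $E_1,\dots,E_r$ of size at most $(1-\delta)q$, and let $\sigma_1,\dots,\sigma_r\in\FF^h$.

Then there are a map $\theta:\FF^k\to\FF^h$ and labels $\ell(1),\dots,\ell(n)\in\FF^h\times\FF^k$ such that, writing $\ell(e)=\sum_{i\in e}\ell(i)=(s(e),\alpha(e))$,
\begin{enumerate}
\item[(i)] $s(e)=\theta(\alpha(e))+\sigma_\kappa$ for all $e\in E_\kappa$;
\item[(ii)] on each class, $\alpha$ is injective and never zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\FF^h\times\FF^k$ and $\gamma=|\Gamma|=2^hq$. Write $\bar x$ for the second component of $x\in\Gamma$, identify $\sigma_\kappa$ with $(\sigma_\kappa,0)$, and let $\kappa(e)$ be the class of $e$. Put $\eta=(\Delta/q)^{1/9}$, so that
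\[
1\le\Delta=\eta^9q,\qquad q^{2/3}\le\eta^3q,\qquad \eta\le K^{-D/9}.
\]
We write $A\lesssim B$, or $A=\tO(B)$, if $|A|\le C^DB$ for a constant $C$ that depends only on $h,r,\delta$. The constant $K$ is chosen last. So for fixed $c>0$, a term $\tO(\eta^c)$ can be made smaller than any prescribed $C^{-D}$. Also $q$ is large and $D\le\log q$.

Two distinct effects $e,f$ are \emph{siblings} if they end at the same factor. The \emph{difference} of the ordered pair $(e,f)$ is $\alpha(e\triangle f)$. We label the factors in order, so this difference is \emph{decided} at the last factor of $e\triangle f$, before $e$ and $f$ end. There are at most $rqD$ ordered sibling pairs, and a given factor lies in $e\triangle f$ for at most $2\Delta D$ of them. A label for the factor $v$ is \emph{forbidden} if it makes a difference decided at $v$ zero, or makes $\alpha(e)=0$ for some $e$ ending at $v$. There are $\tO(\eta^9q)$ forbidden labels.

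\medskip\noindent\emph{The initial sets.}
Sets $R_0,\dots,R_r\subseteq\Gamma$ with nominal densities $\rho_0,\dots,\rho_r$ are called \emph{$\zeta$-regular} if
\begin{equation}\label{eq-reg}
\Big|\,\gamma^{-1}\#\{x\in\Gamma:x+a_i\in R_{\kappa_i}\text{ for }1\le i\le j\}-\prod_{i=1}^j\rho_{\kappa_i}\Big|\le\zeta
\end{equation}
for all $j\le2D$, all $\kappa_1,\dots,\kappa_j$, and all $a_1,\dots,a_j\in\Gamma$ with distinct $\bar a_i$. There are $\exp(O(\log^2q))$ such conditions.

Choose the values $\theta(\beta)$ uniformly, and mark each $\beta\in\FF^k$ with probability $\delta/2$, all independently. The reserve $R_0$ consists of the points $(\theta(\beta),\beta)$ with $\beta$ marked, and $\rho_0=2^{-h}\delta/2$. Each of $R_1,\dots,R_r$ starts as the set of these points with $\beta$ unmarked, and $\rho_\kappa=2^{-h}(1-\delta/2)$.

The count in (\ref{eq-reg}) has mean $\gamma\prod_i\rho_{\kappa_i}$, and the choices at one $\beta$ affect it by at most $4D$. By Azuma's inequality and a union bound, we can fix an outcome in which all counts are within $q^{2/3}$ of their means. The initial sets are then $\eta^3$-regular.

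\medskip\noindent\emph{The procedure.}
We label the factors in at most $r/\eta+1$ rounds, each treating a batch of at most $\lceil\eta q\rceil$ consecutive factors. The sets $R_\kappa$ change only between rounds, and $R_0$ never changes. In a given round, let $b_\kappa$ effects of $E_\kappa$ end in the batch, and put
\[
p_\kappa=b_\kappa/(\rho_\kappa\gamma),\qquad p_0=0.
\]
After the round, $\rho_\kappa$ is replaced by $\rho_\kappa(1-p_\kappa)=\rho_\kappa-b_\kappa/\gamma$. Since $|E_\kappa|\le(1-\delta)q$, we always have $\rho_\kappa\ge\rho_0$, and hence $p_\kappa\lesssim\eta$. A \emph{slot} of class $\kappa\ge1$ is a pair $(\kappa,y)$ with $y\in R_\kappa$.

The step for the factor $v$ is as follows. For each $e$ ending at $v$, put $a_e=\ell(e\setminus\{v\})+\sigma_{\kappa(e)}$. The $\bar a_e$ are distinct, since forbidden labels are never used. Let
\[
Y_v=\{x\in\Gamma:x+a_e\in R_{\kappa(e)}\text{ for all $e$ ending at $v$}\},\qquad
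\pi_v=\prod_{e\text{ ends at }v}\rho_{\kappa(e)}.
\]
Draw $x$ uniformly from $Y_v$. This \emph{proposes} the slots $(\kappa(e),x+a_e)$. Let $\lambda_v(z)$ be the probability, given the past, that the slot $z$ is proposed. A slot $z$ of class $\kappa$ is \emph{open at $v$} if the sum of $\lambda_u(z)$ over the factors $u\le v$ of the batch is at most $p_\kappa$. Every proposed open slot is declared \emph{hit}.

We set $\ell(v)=x$ if $x$ is not forbidden, all the proposed slots are open, and none of them was proposed earlier in the round. Otherwise $v$ \emph{fails}. In that case $\ell(v)$ is drawn uniformly from the non-forbidden labels $x'$ for which all points $x'+a_e$ lie in $R_0$ and have not been used by an earlier failed factor.

The round ends with one more step for each slot $z$. In this step $z$, of class $\kappa$, is hit with probability $p_\kappa-\sum_{v:\,z\text{ open at }v}\lambda_v(z)$, whether or not it was hit before. All hit slots are then deleted. Thus, in every completed round,
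\begin{equation}\label{eq-equal}
\text{the conditional hit probabilities of each slot of class $\kappa$ add up to $p_\kappa$.}
\end{equation}

If the procedure finishes, the points $\ell(e)+\sigma_\kappa$, $e\in E_\kappa$, are distinct points of the graph of $\theta$, and $\alpha(e)\ne0$. This gives (i) and (ii). We stop the procedure as soon as one of the following occurs:
\begin{enumerate}
\item[(A)] more than $\eta^3q$ decided ordered sibling pairs have the same difference;
\item[(B)] the sets at the start of a round are not $\sqrt\eta$-regular;
\item[(C)] more than $\eta^{1/8}q$ factors have failed.
\end{enumerate}
Until then $|Y_v|=\gamma\pi_v(1+\tO(\sqrt\eta))$, and a failed factor has at least
\[
\gamma(\rho_0^D-\eta^3)-D^2\eta^{1/8}q-\tO(\eta^9q)\ge\gamma\rho_0^D/2
\]
choices. So every step can be carried out. Moreover, given the past, $\alpha(\{v\})$ takes any one value with probability $\tO(1/q)$. It remains to show that each of (A), (B) and (C) stops the procedure with probability less than $1/3$.

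\medskip\noindent Claim 1: (A) has probability $\tO(\eta^3)$.

Let $Z$ count the ordered pairs of decided sibling pairs $(e,f)$, $(e',f')$ with equal differences. At most $rqD\cdot2\Delta D$ of them have $e\triangle f=e'\triangle f'$. For any other, equality means that $\alpha$ vanishes on a fixed nonempty set of factors. Conditioning on the past at the last of these factors shows that this has probability $\tO(1/q)$. Hence $\mathbb EZ\lesssim\Delta q=\eta^9q^2$. As (A) implies $Z>\eta^6q^2$, the claim follows from Markov's inequality.

\medskip\noindent Claim 2: the probability of (B) tends to zero as $K\to\infty$.

Fix a round and one condition (\ref{eq-reg}). Let $V$ and $V'$ be the sets that it counts before and after the round, and let $P=\sum_ip_{\kappa_i}\lesssim\eta$. Call $x\in V$ alive while none of its slots $(\kappa_i,x+a_i)$ has been hit. For each step, let $U$ be the number of pairs $(x,i)$ such that $x$ is alive before the step and $(\kappa_i,x+a_i)$ is hit in it. Then $0\le U\le2D^2$.

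The number of live elements drops by at most $U$, and by exactly $U$ unless two slots of one $x$ are hit together. That can happen only at a factor where a sibling pair with difference $\bar a_i+\bar a_{i'}$ ends, for some $i\ne i'$. Before (A) occurs, there are $\tO(\eta^3q)$ such factors.

The live set always lies between $V'$ and $V$. So by (\ref{eq-equal}), the conditional means of $U$ over a completed round add up to a number between $|V'|P$ and $|V|P$. A round has $O(q)$ steps. By Azuma's inequality for the stopped process, $\sum U$ is within $q^{2/3}$ of that number, except with probability $\exp(-\Omega(q^{1/3}/D^4))$. This is small enough for a union bound over all rounds and conditions. We obtain
\[
|V'|P-\tO(\eta^3q)\le|V|-|V'|\le|V|P+\eta^3q,
\]
and therefore
\[
|V'|=|V|\prod_i(1-p_{\kappa_i})+\tO(\eta^2q).
\]
Each round thus adds $\tO(\eta^2)$ to $\zeta$. So $\zeta$ remains $\tO(\eta)$, which is less than $\sqrt\eta$.

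\medskip\noindent Claim 3: (C) has probability $\tO(\eta^{1/8})$.

Fix a round, and consider the factors processed in it before any stop. Given the past, the probability that a draw is forbidden, or proposes a slot already proposed in the round, is $\tO(\eta)$. For the remaining cause of failure put $\lambda(z)=\sum_v\lambda_v(z)$. For a slot $z$ of class $\kappa$,
\begin{equation}\label{eq-closed}
\sum_{v:\,z\text{ not open at }v}\lambda_v(z)\le(\lambda(z)-p_\kappa)_++\max_v\lambda_v(z).
\end{equation}
The last term is $\tO(1/q)$, so it contributes $\tO(1)$ over all slots.

Fix $\kappa$. Let $b\le b_\kappa$ effects of $E_\kappa$ end at the processed factors, and put $p=b/(\rho_\kappa\gamma)\le p_\kappa$. For such an effect $e$, ending at $v$, let $\mu_e$ be the uniform distribution on $Y_v+a_e\subseteq R_\kappa$. Then $\lambda(\kappa,y)=\sum_e\mu_e(y)$.

If $f$ ends at $u$, then $|Y_v||Y_u|\ip{\mu_e}{\mu_f}$ counts the $y\in R_\kappa$ such that
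\[
y+a_e+a_{e'}\in R_{\kappa(e')},\qquad y+a_f+a_{f'}\in R_{\kappa(f')}
\]
for all siblings $e'$ of $e$ and $f'$ of $f$. Unless some $(e,e')$ and $(f,f')$ have the same difference, (\ref{eq-reg}) applies. The count is then $(1+\tO(\sqrt\eta))\gamma\pi_v\pi_u/\rho_\kappa$, so
\[
\ip{\mu_e}{\mu_f}=(1+\tO(\sqrt\eta))/(\rho_\kappa\gamma).
\]
Before (A) occurs there are at most $bD\eta^3q$ exceptional pairs $(e,f)$, and each has $\ip{\mu_e}{\mu_f}\lesssim1/q$. Since $b\lesssim\eta q$ and $|R_\kappa|=\rho_\kappa\gamma(1+\tO(\sqrt\eta))$,
\[
\sum_{y\in R_\kappa}(\lambda(\kappa,y)-p)^2=\sum_{e,f}\ip{\mu_e}{\mu_f}-2pb+p^2|R_\kappa|
\lesssim\frac{\sqrt\eta\,b^2}{q}+b\eta^3\lesssim\eta^{5/2}q.
\]
By the Cauchy--Schwarz inequality, $\sum_y(\lambda(\kappa,y)-p_\kappa)_+\lesssim\eta^{5/4}q$. With (\ref{eq-closed}), the conditional failure probabilities in a round add up to $\tO(\eta^{5/4}q)$. The expected total number of failures is therefore $\tO(\eta^{1/4}q)$. Markov's inequality proves the claim, and the lemma follows.
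\end{proof}

We now turn labels into arrays. Two facts about Hadamard matrices are used. For every positive integer $c$, the number $2^ac$ is a Hadamard order for all large $a$ \citep{Wallis}. Also, the ratio of consecutive Hadamard orders tends to one, because all numbers $2^a12^b$ are Hadamard orders and $\log_212$ is irrational.

\begin{theorem}\label{th-array}
Given positive integers $J,t$ and $0<\varepsilon<1$, there is a $K$ such that the following holds for every $K$-sparse model $F$. Let $F_{gi}$ be disjoint subsets of $F$, where the \emph{group} $g$ and the \emph{part} $i$ each take at most $t$ values, and put $s_g=\max_i|F_{gi}|$. Let $w_{gj}\in\{0,\dots,t\}$, $1\le j\le J$, have $W_g=\sum_jw_{gj}>0$. Suppose that
\begin{equation}\label{eq-load}
J\max_j\sum_g\frac{s_gw_{gj}}{W_g}\le L\le3Q.
\end{equation}
Then there are arrays $X_1,\dots,X_J$ with $N/J$ rows each, where $L\le N\le L+\varepsilon Q$, such that for all $e\in F_{gi}$ and all $f\in F_{g'i'}$ with $f\ne e$:
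\begin{enumerate}
\item[(a)] $\ip{X_j(e)}{\mathbf 1}=0$ for all $j$;
\item[(b)] if $g\ne g'$, then $\ip{X_j(e)}{X_j(f)}=0$ whenever $w_{gj}w_{g'j}>0$;
\item[(c)] if $(g,i)=(g',i')$, then $\sum_jw_{gj}\ip{X_j(e)}{X_j(f)}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=\varepsilon/8$. Choose $b$ so that $bc$ is a Hadamard order for all $1\le c\le J\,t!$, and put $h_0=b^2t!$. Choose $U\ge t^2/\delta$ so large that every interval $[x,x+\delta U]$ with $0\le x\le13U$ contains a Hadamard order. Let $q=2^k$ satisfy $Q/(2U)<Jh_0q\le Q/U$, and put
\[
x=t^2+\frac{L}{(1-\delta)Jh_0q}\le13U,\qquad k_g=\Big\lceil\frac{s_g}{(1-\delta)h_0W_gq}\Big\rceil .
\]
Take a Hadamard matrix $H$ of order $u\in[x,x+\delta U]$. Let $h=Juh_0$ and $N=hq$. Then
\[
L\le N\le L/(1-\delta)+2\delta Q\le L+\varepsilon Q.
\]
By (\ref{eq-load}), $\sum_gw_{gj}k_g\le u$ for each $j$.

\medskip\noindent Claim: each group $g$ can be given $k_gh_0W_g$ vectors $\sigma=(\sigma^1,\dots,\sigma^J)$, with $\sigma^j\in\{\pm1\}^{uh_0}$, as follows. Distinct vectors $\sigma,\tau$ of the group $g$ satisfy $\sum_jw_{gj}\ip{\sigma^j}{\tau^j}=0$. Vectors of different groups $g,g'$ satisfy $\ip{\sigma^j}{\tau^j}=0$ whenever $w_{gj}w_{g'j}>0$.

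For each $j$, allot $w_{gj}k_g$ rows of $H$ to the group $g$, using no row twice. Fix $g$. If $w_{gj}>0$, take the Kronecker products of the allotted rows with all rows of a Hadamard matrix of order $b\,t!/w_{gj}$. This gives mutually orthogonal vectors $z_{jl}$, $1\le l\le k_gb\,t!$, of length $ub\,t!/w_{gj}$.

Next take a Hadamard matrix of order $bW_g$, and cut each of its rows $A$ into segments $A^1,\dots,A^J$ of lengths $bw_{g1},\dots,bw_{gJ}$. For each pair $(l,A)$ define
\[
\sigma^j=z_{jl}\otimes A^j\quad\text{if }w_{gj}>0,\qquad\sigma^j=\mathbf 1\quad\text{otherwise}.
\]
Vectors with different $l$ are orthogonal in every block $j$ with $w_{gj}>0$. For the same $l$ and different rows $A,B$, the weighted sum is
\[
\sum_{j:\,w_{gj}>0}w_{gj}\,\frac{ub\,t!}{w_{gj}}\,\ip{A^j}{B^j}=ub\,t!\,\ip AB=0.
\]
Different groups use different rows of $H$ as the first Kronecker factor. This proves the claim.

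\medskip
By the choice of $k_g$, each $F_{gi}$ can be split into classes of size at most $(1-\delta)q$, one for each vector of the group $g$. Identify $\{\pm1\}^h$ with $\FF^h$, and give each class its vector. The number $h$, the number of classes and the ratio $Q/q$ are bounded in terms of $J,t,\varepsilon$, and $n\le Q$. So Lemma \ref{lem-label} applies when $K$ is large, after adding empty classes if necessary.

Define an array with rows indexed by $(p,y)\in\{1,\dots,h\}\times\FF^k$. Its entry for a factor with label $(s,\alpha)$ is $(-1)^{s_p+y\cdot\alpha}$. Let $X_j$ consist of the rows with $p$ in the $j$-th block of $uh_0$ coordinates.

Summing over $y$ gives (a), since $\alpha(e)\neq0$. It also gives $\ip{X_j(e)}{X_j(f)}=0$ when $\alpha(e)\ne\alpha(f)$. If $\alpha(e)=\alpha(f)$, then $e$ and $f$ lie in different classes, with vectors $\sigma$ and $\tau$ say. The twist $\theta(\alpha(e))$ cancels, and $\ip{X_j(e)}{X_j(f)}=q\ip{\sigma^j}{\tau^j}$. The claim now gives (b) and (c).
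\end{proof}

The case $J=t=1$, $L=Q$ concerns ordinary factorial experiments.

\begin{corollary}\label{cor-OA}
For every $\varepsilon>0$ there is a $K$ such that every $K$-sparse model has a two-level design with at most $(1+\varepsilon)Q$ runs in which the mean and all $Q$ effects are mutually orthogonal.
\end{corollary}

\section{Optimal designs for the sparse specified interaction effects model}
In this section we use Theorem \ref{th-array} with $J=1$, all weights equal to one, and $L=\sum_gs_g$. Two columns $X_1(e)$ and $X_1(f)$ are then orthogonal, except possibly when $e$ and $f$ lie in different parts of one group. By (\ref{eq-trans}) we obtain the following.

\begin{lemma}\label{lem-one}
Given $t$ and $\varepsilon>0$, there is a $K$ with the following property. Let a $K$-sparse model $F$ be partitioned into at most $t$ groups of at most $t$ parts each. Let $S$ be a balanced choice set with $M(S)_{ef}=0$ whenever $e$ and $f$ lie in different parts of one group. Then $N^*(F,m)\le\sum_gs_g+\varepsilon Q$.
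\end{lemma}

\begin{theorem}\label{th-all}
For every $\varepsilon>0$ there is a $K$ such that, for all $m$, every $K$-sparse model that has a fully efficient design with choice sets of size $m$ satisfies
\[
N^*(F,m)\le(1+\varepsilon)Q.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem-lower} gives a balanced set. Apply Lemma \ref{lem-one} with one group and one part.
\end{proof}

For $m=2$ this matches the lower bound. For larger $m$ we also use the orthogonality inside a choice set.

Let $m=2^k$. An \emph{$m$-labelling} of $F$ is a map $\varphi$ from the factors to $\FF^k$, whose values span $\FF^k$, such that $\varphi(e)=\sum_{i\in e}\varphi(i)\ne0$ for all $e\in F$. It defines a balanced choice set $S_\varphi$, with options $((-1)^{y\cdot\varphi(i)})_i$ for $y\in\FF^k$. The entry $M(S_\varphi)_{ef}$ is $1$ if $\varphi(e)=\varphi(f)$ and $0$ otherwise. For two-factor interactions, labellings are the proper colourings used by \cite{God}. Define
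\[
\rho(F)=\min_{\varphi}\ \max_{a\ne0}\ \#\{e\in F:\varphi(e)=a\},
\]
where the minimum is over all $4$-labellings.

In the next theorem one factor, such as price, may interact with all the others. Let $F^-=\{e\setminus\{1\}:e\in F,\ e\ne\{1\}\}$, a model on the factors $2,\dots,n$.

\begin{theorem}\label{th-four}
A fully efficient design with $m=4$ exists if and only if $F$ has a $4$-labelling. For every $\varepsilon>0$ there is a $K$ such that, if $F$ has a $4$-labelling and $F$ or $F^-$ is $K$-sparse, then
\[
\rho(F)\le N^*(F,4)\le(1+\varepsilon)\rho(F).
\]
\end{theorem}
\begin{proof}
Up to sign, the vectors in $\{\pm1\}^4$ with sum zero are the three nonconstant characters of $\FF^2$. Applying this to the main effects shows that every balanced set is a translate of some $S_\varphi$. The nonzero eigenvalues of its matrix are the numbers of effects with each label. Lemma \ref{lem-lower} now gives the existence criterion and the lower bound.

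Let $\varphi$ attain $\rho(F)$. As $\rho(F)\ge Q/3$, it is enough to prove the upper bound $\rho(F)+\varepsilon Q/3$. If $F$ is $K$-sparse, apply Lemma \ref{lem-one} to $S_\varphi$ with one group, whose three parts are given by the labels.

Suppose instead that $F^-$ is $K$-sparse. Write $a=\varphi(1)$, and let $b,c$ be the other two labels. Call $w\in F^-$ \emph{double} if both $w$ and $w\cup\{1\}$ lie in $F$. These two effects then have the labels $b$ and $c$, in some order. Any other $w\in F^-$ is \emph{single}, and takes the label of the one effect that it comes from. Let there be $n_0$ doubles, and $n_a,n_b,n_c$ singles with the three labels.

Form a first group with two parts: the doubles, and $\min(n_0,n_a)$ singles labelled $a$. The remaining singles form a second group, split into parts by label. Then
\[
s_1+s_2=\max(n_a,\,n_0+n_b,\,n_0+n_c)\le\rho(F).
\]
Apply Theorem \ref{th-array} to $F^-$, adjoin a column of ones for the first factor, and translate $S_\varphi$ by the rows. The column of the effect $\{1\}$ is orthogonal to all the others by (a). Any other two effects have orthogonal columns or different labels. By (\ref{eq-trans}) the design is fully efficient.
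\end{proof}

\begin{exmp}
Let the interactions be $\{i,i+1\}$, $1\le i<n$. Using the three labels cyclically gives $N^*(F,4)=(1+o(1))Q/3$.

Now let the interactions form a rooted tree, in which the root has $s$ children and each child has $s$ leaves, with $s\to\infty$. If the root has label $a$, no child does. So each leaf lies in exactly one effect labelled $a$, and $\rho(F)\ge s^2$. Dividing the children evenly between the other two labels shows that $N^*(F,4)=(1+o(1))Q/2$.
\end{exmp}

\begin{theorem}\label{th-sat}
Fix integers $a\ge0$, $t\ge2$ and $m>at+1$. Suppose that either
\begin{enumerate}
\item[(i)] $m$ is a power of two, or
\item[(ii)] $t=2$ and $m\ge4$ is a Hadamard order.
\end{enumerate}
Let each factor of $F$ lie in at most $a$ interactions, all of order at most $t$. Then a fully efficient design exists for all large $n$, and uniformly in $F$, as $n\to\infty$,
\[
N^*(F,m)=(1+o(1))\,\frac{Q}{m-1}.
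\]
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem-lower}. Since $D\le\Delta\le a+1$, the model is $K$-sparse for any given $K$ once $n$ is large.

We colour the factors in order with $m-1$ colours, each time choosing uniformly among the allowed ones. In case (i) the colours are the nonzero elements of $\FF^k$, where $m=2^k$, and each interaction $e$ ending at $i$ disallows $\varphi(e\setminus\{i\})$. In case (ii) the colours are $1,\dots,m-1$, and each interaction $\{l,i\}$ with $l<i$ disallows $\varphi(l)$. At least $m-1-a$ colours are always allowed.

\medskip\noindent Claim: the number of effects satisfying a given condition on the colours of their own factors has variance at most $m^4n$.

Take two runs that agree before the factor $j$ and differ at $j$, and couple each later choice optimally. Let $p_i$ be the probability that they differ at $i$. If the two lists of disallowed colours differ in $c$ entries, the two uniform distributions are at total variation distance at most $c/(m-1-a)$. Hence, for $i>j$,
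\[
p_i\le\frac1{m-1-a}\sum_{e\text{ ends at }i}\ \sum_{l\in e\setminus\{i\}}p_l.
\]
Summing gives
\[
\sum_ip_i\le1+\frac{a(t-1)}{m-1-a}\sum_ip_i.
\]
Since $m>at+1$, we get $\sum_ip_i\le m$. Each factor lies in at most $m$ effects. So the Doob martingale of the count has increments at most $m^2$, which proves the claim.

By Chebyshev's inequality, we may fix a colouring for which the boundedly many counts used below are within $O(\sqrt n)$ of their means. In particular, by symmetry, each colour is given to $n/(m-1)+O(\sqrt n)$ factors.

\medskip\noindent\emph{Case (i).} The random colouring is invariant under $GL_k(\FF)$, so each nonzero label is taken by $Q/(m-1)+O(\sqrt n)$ effects. Apply Lemma \ref{lem-one} to $S_\varphi$ with one group, split into parts by label.

\medskip\noindent\emph{Case (ii).} Let $H_0=\mathbf 1,H_1,\dots,H_{m-1}$ be the rows of a normalized Hadamard matrix, and define $S$ by $S(\{i\})=H_{\varphi(i)}$. The options are distinct because all colours are used. Give the main effect $\{i\}$ the type $\{0,\varphi(i)\}$, and the interaction $\{l,i\}$ the type $\{\varphi(l),\varphi(i)\}$. An effect of type $\{g,c\}$ has as effective choice set the entrywise product $H_gH_c$. So $S$ is balanced, and for fixed $g$ these vectors are mutually orthogonal.

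We may therefore divide the effects of type $\{g,c\}$ in any way between the parts $F_{gc}$ and $F_{cg}$. Put
\[
x=\frac{Q-n}{(m-1)(m-2)}\le\frac n{m-1}.
\]
By symmetry, each type $\{g,c\}$ with $g,c\ge1$ has $2x+O(\sqrt n)$ effects, and we divide these evenly. Of the effects of type $\{0,c\}$, put $x+O(\sqrt n)$ in $F_{c0}$ and the rest in $F_{0c}$. Then
\[
\sum_gs_g=(m-1)x+\Big(\frac n{m-1}-x\Big)+O(\sqrt n)=\frac Q{m-1}+O(\sqrt n),
\]
and Lemma \ref{lem-one} completes the proof.
\end{proof}

The next example shows that bounded degeneracy alone is not enough in Theorem \ref{th-all}.

\begin{exmp}\label{ex-hub}
Let $m=2$, and let the interactions be $\{1,2,i\}$ and $\{1,3,i\}$ for $4\le i\le n$. Then $D\le3$ and $Q=3n-6$. The balanced pairs are the pairs $\{x,-x\}$. Divide the pairs of a fully efficient design into four cells according to $c=(x_1x_2,x_1x_3)$. Let $G_c$ be the sum of $yy'$ over the cell $c$, where $y=(x_4,\dots,x_n)'$. Full efficiency gives
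\[
\sum_cG_c=NI,\qquad\sum_cc_1G_c=\sum_cc_2G_c=\sum_cc_1c_2G_c=0.
\]
So each $G_c$ equals $(N/4)I$ and has rank $n-3$. Therefore $N^*(F,2)\ge4(n-3)=(4/3-o(1))Q$.
\end{exmp}

\section{Efficient designs with as many choice sets as effects}
We now drop the assumption that a balanced choice set exists. The idea is that the left side of (\ref{eq-load}) can be made approximately equal to the sum bounded in Lemma \ref{lem-KW}.

\begin{theorem}\label{th-eff}
For every $m\ge2$ and $\varepsilon>0$ there is a $K$ with the following property. For every $K$-sparse model and every $N\ge Q$, there is a design with exactly $N$ choice sets of size $m$ whose $D$-efficiency is at least $1-\varepsilon$.
\end{theorem}

\begin{proof}
Every $N\ge Q$ is a sum of integers in $[Q,2Q)$, and $\det^{1/Q}$ is concave. So we may assume that $Q\le N<2Q$. Fix $0<\delta\le1/8$ and put $J=\lceil2\delta^{-3}\rceil$. Let $\xi$ be a distribution on choice sets under which $M(S)$ has mean $M^*=\mathrm{diag}(c_e^*)$.

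\medskip\noindent\emph{Step 1: a bounded number of starting sets.}
Draw $S_1,\dots,S_J$ independently from $\xi$, and put $c_e=J^{-1}\sum_jM(S_j)_{ee}$. This has mean $c_e^*$ and variance at most $c_e^*/J$. By Chebyshev's inequality and Lemma \ref{lem-KW}, the expected number of effects with $c_e<(1-\delta)c_e^*$ is at most
\[
\sum_e\frac1{\delta^2Jc_e^*}\le\delta Q.
\]
Fix an outcome with $k\le\delta Q$ such effects, and let $F'$ be the set of the other $Q-k$ effects.

\medskip\noindent\emph{Step 2: orthogonality on $F'$.}
Group the effects of $F'$ by the value of $(S_1(e),\dots,S_J(e))$. There are at most $2^{mJ}$ groups, and each is taken as a single part. For $e$ in the group $g$ put $w_{gj}=m^2M(S_j)_{ee}$, an integer between $0$ and $m^2$. Then $W_g=m^2Jc_e>0$. By Lemma \ref{lem-KW}, for every $j$,
\[
J\sum_g\frac{s_gw_{gj}}{W_g}=\sum_{e\in F'}\frac{M(S_j)_{ee}}{c_e}\le\frac Q{1-\delta}.
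\]
So Theorem \ref{th-array} applies with $L=N/(1-\delta)$ and with $\delta$ in place of $\varepsilon$. Translating each $S_j$ by the rows of $X_j$ gives a design $d_1$ with $N_1$ choice sets, where $L\le N_1\le L+\delta Q$.

For $e,f$ in the same group $g$ we have $M(S_j)_{ef}=w_{gj}/m^2$. For $e,f$ in different groups $g,g'$ we have $M(S_j)_{ef}=0$ unless $w_{gj}w_{g'j}>0$. By (\ref{eq-trans}), (b) and (c), the submatrix of $M(d_1)$ on $F'$ is exactly $\mathrm{diag}(c_e)$.

\medskip\noindent\emph{Step 3: the remaining effects.}
Put $B(S)=(M^*)^{-1/2}M(S)(M^*)^{-1/2}$, which has mean $I$ under $\xi$. Let $\Phi_i(A)$ be the sum of the principal minors of order $i$ of a matrix $A$. By Step 2,
\[
\Phi_{Q-k}\Big(\sum_{S\in d_1}B(S)\Big)\ge((1-\delta)N_1)^{Q-k}\ge N^{Q-k}.
\]
For non-negative definite matrices $B_p$, the Cauchy--Binet formula shows that $\Phi_i(\sum_px_pB_p)$ is a polynomial in the $x_p$ with non-negative coefficients. Hence, for non-negative definite $A$ and $i<Q$,
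\[
\mathbb E_\xi\,\Phi_{i+1}(A+B(S))\ge\frac{d}{dx}\Phi_{i+1}(A+xI)\Big|_{x=0}=(Q-i)\Phi_i(A).
\]
We can therefore add $k$ choice sets, one at a time, to obtain a design $d_2$ with
\[
\det\sum_{S\in d_2}B(S)\ge k!\,N^{Q-k}.
\]
Its size $N_2=N_1+k$ satisfies $N\le N_2\le N+6\delta Q\le3Q$.

\medskip\noindent\emph{Step 4: exactly $N$ choice sets.}
Keep a uniformly random selection of $N$ of the $N_2$ choice sets. Each monomial of $\det\sum_{S\in d_2}x_SB(S)$ involves at most $Q\le N$ variables, so it survives with probability at least $\binom{N_2}{N}^{-1}$. Hence some selection has $D$-efficiency at least
\[
\left(\frac{k!}{N^k}\binom{N_2}{N}^{-1}\right)^{1/Q}\ge\Big(\frac{\delta}{2\mathrm e}\Big)^{\delta}\Big(\frac{2\delta}{\mathrm e}\Big)^{6\delta}.
\]
Here we used $k!\ge(k/\mathrm e)^k$, and $\binom{N_2}{y}\le(3\mathrm eQ/y)^y$ with $y=N_2-N$. The right side tends to $1$ as $\delta\to0$.
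\end{proof}

\begin{corollary}
Along any sequence of models with $D=o(\log(Q/\Delta))$, there are saturated paired choice designs whose $D$-efficiency tends to one.
\end{corollary}

\section{Discussion}
Table \ref{tb} collects the results. For a sparse model, pairs reach $D$-efficiency $1-o(1)$ at the smallest size that permits estimation. With choice sets of size four, the asymptotic cost of full efficiency is the colouring parameter $\rho(F)$. Under the conditions of Theorem \ref{th-sat}, an interaction costs asymptotically one degree of freedom, as a main effect does. None of the proofs assumes the Hadamard conjecture.

\begin{table}[ht]
\centering
\caption{Number of choice sets for sparse models with $Q$ effects and fixed $m$.}\label{tb}
\small
\begin{tabular}{|l|l|l|}
\hline
Condition & Requirement & Least $N$\\
\hline
$m=2$ & $D$-efficiency $1-o(1)$ & exactly $Q$\\
any $m$ & $D$-efficiency $1-o(1)$ & at most $Q$\\
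any $m$, a balanced set exists & fully efficient & at most $(1+o(1))Q$\\
$m=4$, a balanced set exists & fully efficient & $(1+o(1))\rho(F)$\\
as in Theorem \ref{th-sat} & fully efficient & $(1+o(1))Q/(m-1)$\\
\hline
\end{tabular}
\end{table}

The results are asymptotic. The constants $K$ given by the proofs are very large, so the constructions do not replace tables or computer search for small $n$. Example \ref{ex-hub} shows that some restriction on degrees is needed in Theorem \ref{th-all}, but we do not know how far the restriction on degeneracy can be relaxed. In particular, the model with all two-factor interactions is not covered. For $m\ge3$, outside Theorems \ref{th-four} and \ref{th-sat}, we determine the least number of choice sets only up to a factor of about $m-1$.

\begin{thebibliography}{00}

\bibitem[Chai et al.(2018)]{CDS} Chai, F.-S., Das, A., Singh, R., 2018. Optimal two-level choice designs for estimating main and specified two-factor interaction effects. J. Stat. Theory Pract. 12, 82--92.

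\bibitem[Ehard et al.(2020)]{EGJ} Ehard, S., Glock, S., Joos, F., 2020. A rainbow blow-up lemma for almost optimally bounded edge-colourings. Forum Math. Sigma 8, e37. Numbering as in arXiv:1907.09950.

\bibitem[Godolphin(2019)]{God} Godolphin, J. D., 2019. Construction of blocked factorial designs to estimate main effects and selected two-factor interactions. arXiv:1907.02373.

\bibitem[Kiefer(1975)]{Kiefer} Kiefer, J., 1975. Construction and optimality of generalized Youden designs, in: Srivastava, J. N. (Ed.), A Survey of Statistical Design and Linear Models. North-Holland, Amsterdam, pp. 333--353.

\bibitem[Kiefer and Wolfowitz(1960)]{KW} Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canad. J. Math. 12, 363--366.

\bibitem[Madan et al.(2019)]{MSTX} Madan, V., Singh, M., Tantipongpipat, U., Xie, W., 2019. Combinatorial algorithms for optimal design. Proc. Mach. Learn. Res. 99, 2210--2258.

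\bibitem[Manna(2015)]{Manna} Manna, S., 2015. Optimal two-level choice designs for the main effects and specified interaction effects model. arXiv:1510.08281.

\bibitem[Molloy and Reed(2002)]{MR} Molloy, M., Reed, B., 2002. Graph Colouring and the Probabilistic Method. Springer, Berlin.

\bibitem[Montgomery et al.(2020)]{MPS} Montgomery, R., Pokrovskiy, A., Sudakov, B., 2020. Embedding rainbow trees with applications to graph labelling and decomposition. J. Eur. Math. Soc. 22, 3101--3132.

\bibitem[R\"odl(1985)]{Rodl} R\"odl, V., 1985. On a packing and covering problem. European J. Combin. 6, 69--78.

\bibitem[Singh and Xie(2020)]{SX} Singh, M., Xie, W., 2020. Approximation algorithms for $D$-optimal design. Math. Oper. Res. 45, 1512--1534.

\bibitem[Street and Burgess(2004)]{SB04} Street, D. J., Burgess, L., 2004. Optimal and near-optimal pairs for the estimation of effects in 2-level choice experiments. J. Statist. Plann. Inference 118, 185--199.

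\bibitem[Street and Burgess(2007)]{SB07} Street, D. J., Burgess, L., 2007. The Construction of Optimal Stated Choice Experiments: Theory and Methods. Wiley, New York.

\bibitem[Tang and Zhou(2009)]{TZ} Tang, B., Zhou, J., 2009. Existence and construction of two-level orthogonal arrays for estimating main effects and some specified two-factor interactions. Statist. Sinica 19, 1193--1201.

\bibitem[Wallis(1976)]{Wallis} Wallis, J. S., 1976. On the existence of Hadamard matrices. J. Combin. Theory Ser. A 21, 188--195.

\bibitem[Wu and Chen(1992)]{WC} Wu, C. F. J., Chen, Y., 1992. A graph-aided method for planning two-level experiments when certain interactions are important. Technometrics 34, 162--175.

\end{thebibliography}
\end{document}
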